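# A (3/2 + ε)-approximation algorithm in cubic time for the metric ordered cluster traveling salesman tour and path problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ordered cluster traveling salesman problem (OCTSP), $n$ points of a metric space are divided into clusters. The goal is a shortest tour from a depot that serves the clusters one after another in a given order. Anily, Bramel and Hertz gave a $\frac53$-approximation algorithm with running time $O(n^3)$. We lower the ratio to $\frac32+\varepsilon$ within the same time bound, for every fixed $\varepsilon>0$. The algorithm is deterministic, takes $O(n^3/\varepsilon^3)$ time, and is built from spanning trees, shortest paths and matchings. Ratios of $\frac32$ and slightly below were previously available through much slower methods that use linear programming. With a larger polynomial running time, our method finds a tour that exceeds the optimum by at most half the total length of the minimum spanning trees of the clusters. Both results extend to the path version, with or without prescribed endpoints.

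## 1. Introduction

An instance of the ordered cluster traveling salesman problem (OCTSP) consists of a depot and $n$ further points, divided into nonempty clusters $C_1,\dots,C_K$. Distances are symmetric and obey the triangle inequality. A feasible tour leaves the depot, serves all of $C_1$, then all of $C_2$, and so on, and returns after serving $C_K$. We wish to minimize its length. The path version is denoted OCTSPP. For $K=1$ these are the traveling salesman problem (TSP) and the traveling salesman path problem (TSPP). See [2] for applications, and [9] for the variant in which the cluster order is free.

The heuristic of Christofides [5] and Serdyukov [16] has ratio $\frac32$ for the TSP. For the TSPP with two prescribed endpoints its ratio is $\frac53$, as shown by Hoogeveen [10]. Anily, Bramel and Hertz [2] obtained $\frac53$ for the OCTSP and the OCTSPP in $O(n^3)$ time.

Later progress concerned the TSPP. Rounding a linear program gave the ratios $\frac{1+\sqrt5}{2}$ [1], $\frac85$ [14] and $\frac32+\frac1{34}$ [15], among others. Traub and Vygen [17] reached $\frac32+\varepsilon$ by solving $n^{O(\log(1/\varepsilon))}$ linear programs, and Zenklusen [19] reached $\frac32$. Li [13] recently obtained $\frac32$ relative to the Held–Karp relaxation. Traub, Vygen and Zenklusen [18] reduced the TSPP to the TSP with a loss of $\varepsilon$, in time whose exponent depends on $\varepsilon$. Together with [8,11], this gives a ratio below $\frac32$ by about $10^{-34}$.

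These ratios carry over to the OCTSP: solve the TSPP in each cluster for every pair of endpoints, and combine the answers by a shortest path computation. To our knowledge, however, $\frac53$ has remained the best ratio for the OCTSP in cubic time.

Let $W$ be the total length of minimum spanning trees of the clusters, and let $\mathrm{OPT}\ge W$ be the optimal length. In this paper we give deterministic algorithms, none of which calls a linear programming solver, with the following guarantees for the OCTSP and the OCTSPP.

- Ratio $\frac32+\varepsilon$ in $O(n^3/\varepsilon^3)$ time, for any $0<\varepsilon\le1$.
- Ratio $\frac32-\gamma^2+\varepsilon$ in the same time, for a given $0<\gamma\le\frac14$, on instances with $W\le(1-\gamma)\mathrm{OPT}$.
- Length at most $\mathrm{OPT}+\frac12W$ on all instances, in polynomial time of higher degree.

The first is the main result. The other two go below $\frac32$ by a constant whenever $W/\mathrm{OPT}$ is bounded away from $1$ and $\varepsilon$ is small. We do not improve the best worst-case constant for unrestricted polynomial time, which would require an improvement for the TSP itself.

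Several ingredients are borrowed. Deleting tree edges and anticipating the reconnection by a surcharge is due to Sebő and van Zuylen [15]. Covering a chain of cuts greedily by their cheapest edges, which then also serve to reconnect, is taken from Li [13]. Dynamic programming over cuts crossed either once or at least three times appears in [17], and the dual of the parity correction is used to locate cuts in [18]. What is new is an inequality (Lemma 4.3) valid for an arbitrary estimate of which cuts the optimum crosses once, together with a rule that corrects the estimate in a number of rounds independent of $n$.

## 2. Preliminaries

Replace the depot by two copies $s$ and $t$. Put $C_0=\{s\}$, $C_{K+1}=\{t\}$ and $V=\bigcup_{i=0}^{K+1}C_i$. A feasible solution is now a Hamiltonian $s$–$t$ path that visits the clusters in order. We never use that $s$ and $t$ have the same location, so we allow them to be arbitrary points. Write $\mathrm{dist}$ for the metric and $\mathrm{cost}(X)$ for the total distance of an edge set $X$. For other weight functions, the value on a set also means the sum over that set.

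Fix an optimal path $P$. Let $\mathrm{IN}\le\mathrm{OPT}$ be the total length of its edges inside clusters. In each cluster, $P$ is a spanning tree, and it is also a shortest Hamiltonian path between its two ends. Comparing it with a minimum spanning tree and with a doubled one gives:

**Property 2.1.** $W\le \mathrm{IN}\le 2W$.

As in [2], we enforce the cluster order by a large constant. Let $\Delta$ be the largest distance, let $M=2(n+1)\Delta+1$, and define the metric
$$c(v,w)=\mathrm{dist}(v,w)+M|i-j|\qquad (v\in C_i,\ w\in C_j).$$

A *cut* is a set $S\subset V$ with $s\in S$ and $t\notin S$. An edge *crosses* $S$ if it has exactly one end in $S$, and $\delta(S)$ is the set of such edges. A *chain* is a family of pairwise nested cuts. A chain of $r$ cuts divides $V$ into $r+1$ nonempty *blocks*.

Fix a strict total order $\prec$ on the edges along which $c$ is nondecreasing. Let $e_S$ be the first edge of $\delta(S)$ in this order, and put
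$$m_S=c(e_S),\qquad z_S=2-|P\cap\delta(S)|.$$
The numbers $z_S$ are unknown to the algorithm. Since $P$ crosses every cut an odd number of times, we have:

**Property 2.2.** *If the cut $S$ is an initial segment of $P$, then $z_S=1$. Otherwise $z_S\le-1$. Hence $z_S+z_{S'}\le0$ whenever $S$ and $S'$ are not nested.*

The *boundary cuts* are $B_i=C_0\cup\dots\cup C_i$ for $0\le i\le K$. They form a chain $\mathcal B$. Since $M>\Delta$, we have $e_{B_i}=(b_i,a_{i+1})$ for some $b_i\in C_i$ and $a_{i+1}\in C_{i+1}$. Following [2], let $\mathrm{CON}$ be the set of these $K+1$ edges.

Call a cut $S$ *inner* if, for some $1\le i\le K$,
$$B_{i-1}\cup\{a_i\}\subseteq S\subseteq B_i\setminus\{b_i\}.$$
Such a cut is nested with all boundary cuts. It is crossed by $(a_i,b_i)$, so $m_S<M$ and $e_S$ lies inside $C_i$.

No edge of CON crosses an inner cut. On the other hand, a cut with $z_S=1$ satisfies $B_{i-1}\subseteq S\subseteq B_i$ for some $i$. If it is not inner, then $a_i\notin S$ or $b_i\in S$, so an edge of CON crosses it.

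For a chain $\mathcal D$ and an edge $e$, let $\sigma_{\mathcal D}(e)$ be the sum and $\mu_{\mathcal D}(e)$ the maximum of $m_S$ over the cuts $S\in\mathcal D$ crossed by $e$. Both are $0$ if there is no such cut. The next lemma is a form of a counting argument in [15].

**Lemma 2.3.** *If $\mathcal D$ is a chain and $(V,X)$ is connected, then $m(\mathcal D)\le\sum_{e\in X}\mu_{\mathcal D}(e)$. In particular, $m(\mathcal D)\le W$ for every chain of inner cuts.*

**Proof.** Fix $\tau\ge0$, and suppose that $r$ cuts of $\mathcal D$ have $m_S>\tau$. They define $r+1$ blocks. At least $r$ edges of $X$ join different blocks, and each of these has $\mu_{\mathcal D}(e)>\tau$. Integration over $\tau$ proves the first claim.

For the second, let $X$ consist of CON and the minimum spanning trees of the clusters. The edges of CON contribute $0$, and every other edge contributes at most its length. ∎

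For $Q\subseteq V$ of even size, a *$Q$-join* is an edge set whose odd degree nodes are exactly $Q$. We need the following consequence of the duality between joins and cuts [7]. We include a proof to establish the running time.

**Lemma 2.4.** *Let $c'$ be nonnegative edge weights, and let $Q\subseteq V$ be nonempty and of even size. In $O(n^3)$ time one can find a $Q$-join $J$ and weights $y_S\ge0$, supported on a chain, such that*
$$\sum_{S:\,e\in\delta(S)}y_S\le c'(e)\quad\text{for every edge }e,\tag{1}$$
$$c'(J)\le\tfrac12c'(P)+\tfrac12\sum_Sy_Sz_S.\tag{2}$$

**Proof.** Compute the shortest path metric $\rho$ of $c'$. Run Edmonds' minimum weight perfect matching algorithm on $(Q,\rho)$, starting from nonnegative dual values. It takes $O(n^3)$ time [12, Chapter 11]. It returns a matching and values $p_U$ on a laminar family of odd subsets of $Q$ that includes the singletons. The values sum to the weight of the matching, and those of the sets separating $v$ from $w$ sum to at most $\rho(v,w)$. Moreover, $p_U\ge0$ if $|U|\ge3$.

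In a metric the singleton values are nonnegative too (cf. [6]). Indeed, $p_{\{v\}}$ decreases only when $v$ is an unshrunk odd node of an alternating tree. It then has edges to nodes $w,w'$ in two different outermost even blossoms, and these edges stay tight. After the dual change,
$$\rho(w,w')\le\rho(w,v)+\rho(v,w')=2p_{\{v\}}+\sum_{U\ni w}p_U+\sum_{U\ni w'}p_U\le2p_{\{v\}}+\rho(w,w').$$

Let $J$ be the symmetric difference of shortest paths between the matched pairs. Then $J$ is a $Q$-join and $c'(J)\le\sum_Up_U$.

Represent the laminar family by a tree $T$ with root $Q$, in which each $U$ is joined to its parent by a line segment of length $p_U$. Map each $v\in Q$ to the point $\psi(v)=\{v\}$ of $T$. This map does not increase distances from $\rho$ to $T$.

We extend $\psi$ to $V$ one node at a time, keeping this property. For a new node $v$, consider the balls in $T$ with center $\psi(w)$ and radius $\rho(v,w)$, over all nodes $w$ already mapped. They intersect pairwise by the triangle inequality. Each ball has a unique point nearest to the root, its top. Let $\psi(v)$ be a top that is farthest from the root. If $\xi$ lies in both its ball and another ball, then both tops lie on the path from $\xi$ to the root, and $\psi(v)$ is met first. Thus $\psi(v)$ lies in every ball, as required. This takes $O(n^2)$ time per node.

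Subdivide $T$ at all points $\psi(v)$. Each segment of positive length now splits $V$ into two nonempty sets. The segments on the path from $\psi(s)$ to $\psi(t)$ define a chain of cuts. Let $y_S$ be the total length of the segments defining $S$. Then (1) holds because $\psi$ does not increase distances.

The path $P$ maps to a walk in $T$ of length at most $c'(P)$. This walk traverses a segment defining $S$ exactly $2-z_S$ times, and every other segment at least twice. Hence $c'(P)\ge2\sum_Up_U-\sum_Sy_Sz_S$, which gives (2). ∎

The heuristic of [2] takes a minimum spanning tree in each cluster and corrects parities by one matching. In terms of (2), its excess over $\frac32$ comes from inner cuts with $y_S>0$ and $z_S=1$. We shall use the weights $y_S$ as evidence for choosing a better forest.

## 3. The iterated OCTSP heuristic

The vectors $\theta,\lambda,g,d,h$ below are indexed by the inner cuts, and only their nonzero entries are stored. The scalar product $\langle\cdot,\cdot\rangle$ is always taken over the inner cuts.

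The basic procedure receives a vector $\theta$ with entries in $[0,1]$ whose support is a chain. One may think of $\theta_S$ as an estimate of $\max\{z_S,0\}$. The procedure returns a path and a direction in which to correct the estimate.

**Procedure PATH($\theta$)**

*Step A.* Set $u_e=0$ for all edges $e$. Scan the edges of $\{e_S:\theta_S>0\}$ in decreasing order of $\prec$. At edge $e$, among the cuts with $\theta_S>0$ and $e_S=e$, choose one that maximizes $\theta_S-u(\delta(S))$. If this maximum is positive, set $u_e$ equal to it, declare the chosen cut $S$ *active*, and put $\lambda_S=u_em_S$. Let $\mathcal A$ be the set of active cuts, and put $\lambda_S=0$ outside $\mathcal A$.

*Step B.* For $I\subseteq\mathcal A$, let $F(I)$ be the union of minimum spanning trees of the blocks of $I\cup\mathcal B$. Choose $I$ to minimize
$$c(F(I))+m(I)-\lambda(I).$$
Put $F=F(I)$ and $\mathcal D=I\cup\mathcal B$.

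*Step C.* Define
$$c'(e)=c(e)+2\big(\sigma_{\mathcal D}(e)-\mu_{\mathcal D}(e)\big).$$
Let $Q$ consist of the odd degree nodes of $F$ together with $s$ and $t$, which are isolated in $F$. Obtain $J$ and $y$ from Lemma 2.4.

*Step D.* The edges $e_S$, $S\in\mathcal D$, are distinct, so $\prec$ induces an order on $\mathcal D$. If $e$ crosses a cut of $\mathcal D$, let $\mathrm{last}(e)$ be the last such cut in this order. Let
$$R=\{e_S: S\in\mathcal D,\text{ and no } e\in J\text{ has }\mathrm{last}(e)=S\}.$$
Take an Eulerian $s$–$t$ trail in the multigraph formed by $F$, $J$ and two copies of $R$. Shortcut it to a Hamiltonian $s$–$t$ path $H_\theta$.

*Step E.* Return $H_\theta$ and the vector $g$ given on the inner cuts by
$$g_S=\begin{cases}\frac12y_S-\frac12\lambda_S-m_S&\text{if }S\in I,\\[2pt] \frac12y_S-\frac12\lambda_S&\text{otherwise.}\end{cases}$$

The heuristic has parameters $\varepsilon\in(0,1]$ and $\varphi\in[0,1]$. The choice $\varphi=0$ suffices for the ratio $\frac32+\varepsilon$. Put
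$$q=\lceil9/\varepsilon\rceil,\qquad f(\xi)=\min\{1,\max\{0,\ \xi/q^2-1\}\}.$$

**The iterated OCTSP heuristic**

*Step 1.* Call PATH($0$), and denote its output by $H_0$ and $g^0$. Set $h=0$.

*Step 2.* Repeat the following $q^3$ times.

- (a) Put $\theta_S=\lfloor q f(h_S/m_S)\rfloor/q$ if $h_S>0$, and $\theta_S=0$ otherwise.
- (b) Call PATH($\theta$) to obtain $H_\theta$ and $g$. Add $d=g+\varphi g^0$ to $h$.
- (c) While two cuts $S,S'$ with positive entries in $h$ are not nested, subtract $\min\{h_S,h_{S'}\}$ from both entries.

*Step 3.* Among all paths found, return a path $H$ that minimizes $c(H)$.

Step 2(c), which resembles the majority vote of Boyer and Moore [3], keeps the support of $h$ a chain. Lemmata 4.1 and 4.4 below show that the trail in Step D exists, that $h\ge0$, and that Step 2(a) never divides by zero.

We measure time in arithmetic operations. A chain has $O(n)$ cuts, so Steps A and C–E take $O(n^3)$ time.

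For Step B, we compute the length of a minimum spanning tree of $S'\setminus S$ for all $S\subset S'$ in $\mathcal A\cup\mathcal B$. For fixed $S$, we add the nodes one at a time and update the tree in $O(n)$ time per node [4]. This takes $O(n^3)$ time in total. Now form an acyclic digraph on $\mathcal A\cup\mathcal B$, with an arc $(S,S')$ whenever $S\subset S'$ and $S'\setminus S$ lies in one cluster. The arc length is the tree length, plus $m_{S'}-\lambda_{S'}$ if $S'\in\mathcal A$. A shortest path from $B_0$ to $B_K$ gives the optimal $I$.

Step 2(c) needs one pass over $O(n^2)$ pairs of cuts, with $O(n)$ time per pair. The heuristic therefore takes $O(n^3/\varepsilon^3)$ time.

## 4. Analysis of the worst-case performance

The first three lemmata concern one call of PATH. The next two concern the iteration. The target value for $c(H)$ is
$$Z=c(P)+\tfrac12\mathrm{IN}=\mathrm{OPT}+\tfrac12\mathrm{IN}+(K+1)M.$$

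**Lemma 4.1.** *The multigraph of Step D has an Eulerian $s$–$t$ trail, and $c(H_\theta)\le c(F)+c'(J)$.*

**Proof.** Its odd degree nodes are $s$ and $t$. We show that it is connected.

If $e_S$ crosses $S'$, then $e_{S'}\preceq e_S$. Hence $\mathrm{last}(e_S)=S$ for all $S\in\mathcal D$. We can therefore choose, for every $S\in\mathcal D$, an edge $r_S\in J\cup R$ with $\mathrm{last}(r_S)=S$.

Contract the blocks of $\mathcal D$, each of which is connected by $F$. Suppose that some of the chosen edges form a cycle, and let $S$ be the last cut for which $r_S$ is on this cycle. Then $r_S$ is the only edge of the cycle crossing $S$, which is impossible. So the $|\mathcal D|$ chosen edges form a spanning tree on the $|\mathcal D|+1$ blocks.

No edge of $F$ crosses a cut $S\in\mathcal D$. Thus $|Q\cap S|$ is odd, and some $e\in J$ crosses $S$. The surcharge $c'(e)-c(e)$ is the sum of $2m_{S'}$ over the cuts $S'\in\mathcal D$ crossed by $e$, other than $\mathrm{last}(e)$. If $e_S\in R$, this sum includes $2m_S$. Hence $c(J)+2c(R)\le c'(J)$. Shortcutting does not increase the length, since $c$ is a metric. ∎

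**Lemma 4.2.** *We have $\theta_S\le u(\delta(S))$ for every inner cut, with equality for active cuts. Moreover,*
$$\lambda(I)-\tfrac12\lambda(\mathcal A)\le-\langle g,\theta\rangle-\tfrac12\langle\lambda,\theta\rangle.$$

**Proof.** Let $\theta_S>0$. Just after $e_S$ is scanned we have $\theta_S\le u(\delta(S))$, with equality if $S$ is active. The edges scanned afterwards precede $e_S$ in $\prec$, so they do not cross $S$. This proves the first claim.

The support of $u$ is $\{e_S:S\in\mathcal A\}$, and these edges cross no boundary cut. Therefore
$$\sum_eu_ec(e)=\lambda(\mathcal A),\qquad \sum_eu_e\sigma_{\mathcal D}(e)=\sum_{S\in I}m_Su(\delta(S))=\sum_{S\in I}m_S\theta_S.$$
Also $\sum_eu_e\mu_{\mathcal D}(e)\ge\lambda(I)$, because $\mu_{\mathcal D}(e_S)=m_S$ for $S\in I$. By the first claim and (1),
$$\tfrac12\langle y,\theta\rangle\le\tfrac12\sum_eu_ec'(e)\le\tfrac12\lambda(\mathcal A)+\sum_{S\in I}m_S\theta_S-\lambda(I).$$
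The definition of $g$ turns this into the stated inequality. ∎

**Lemma 4.3.** *Every call of PATH satisfies*
$$c(H_\theta)\le Z+\langle g,z-\theta\rangle-\tfrac12\langle\lambda,\theta\rangle.\tag{3}$$
*The call with $\theta=0$ also satisfies*
$$c(H_0)\le Z-(\mathrm{IN}-W)+\langle g^0,z\rangle.\tag{4}$$

**Proof.** We first bound the two terms of (2). Apply Lemma 2.3 with $X=P$. Since $z_S=1$ for boundary cuts,
$$\tfrac12c'(P)\le\tfrac12c(P)+\sum_{S\in\mathcal D}m_S(2-z_S)-m(\mathcal D)=\tfrac12c(P)+\sum_{S\in I}m_S(1-z_S).$$

An edge of CON crosses only one cut of $\mathcal D$, so it has no surcharge. Every cut that is not inner and has $z_S>0$ is crossed by an edge of CON. Hence (1) gives
$$\sum_{S\text{ not inner}}y_Sz_S\le c(\mathrm{CON})\le c(P)-\mathrm{IN}.$$
The last inequality holds because $P$ has a different edge across each boundary cut, and none of these lies inside a cluster.

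Substituting both bounds in (2) and using Lemma 4.1, we obtain
$$c(H_\theta)\le Z-\mathrm{IN}+c(F)+m(I)+\langle g+\tfrac12\lambda,z\rangle.\tag{5}$$
For $\theta=0$ we have $I=\emptyset$, $\lambda=0$ and $c(F)=W$, which proves (4).

In general, let $O=\{S\in\mathcal A:z_S=1\}$. The blocks of $O\cup\mathcal B$ are consecutive stretches of $P$. To obtain them, delete from $P$ the edges between clusters and, for each $S\in O$, one further edge of length at least $m_S$. Thus $c(F(O))+m(O)\le\mathrm{IN}$. By Property 2.2, we also have $\lambda(O)\ge\sum_{S\in\mathcal A}\lambda_S(1+z_S)/2$. The choice of $I$ in Step B now yields
$$c(F)+m(I)\le\mathrm{IN}+\lambda(I)-\lambda(O)\le\mathrm{IN}+\lambda(I)-\tfrac12\lambda(\mathcal A)-\tfrac12\langle\lambda,z\rangle.$$
With (5), this gives
$$c(H_\theta)\le Z+\lambda(I)-\tfrac12\lambda(\mathcal A)+\langle g,z\rangle,$$
and (3) follows from Lemma 4.2. ∎

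By (3), a path longer than $Z$ comes with a direction $g$ that points from $\theta$ towards $z$. To use this, we need the updates to be small.

**Lemma 4.4.** *After $j$ iterations of Step 2, we have $h\ge0$ and*
$$\sum_{S:\,e\in\delta(S)}h_S\le j\,c(e)\quad\text{for every edge $e$ inside a cluster.}\tag{6}$$
*In particular, $h_S>0$ implies $m_S>0$. In every iteration, $|d_S|\le2q\,m_S$ for all inner cuts $S$, and $\sum_S|d_S|\le\frac72W$.*

**Proof.** We use induction on $j$, the case $j=0$ being trivial. Consider one iteration.

An entry $d_S$ can be negative only if $S$ is active. In that case $\lambda_S\le m_S$, so $d_S\ge-\frac32m_S$. Also $\theta_S>0$, so $h_S>q^2m_S$ before the update. Hence $h$ stays nonnegative.

Let $e$ lie inside a cluster, so that $\sigma_{\mathcal D}(e)=\sigma_I(e)$. By (1),
$$\sum_{S:\,e\in\delta(S)}g_S\le\tfrac12c'(e)-\sigma_I(e)\le\tfrac12c(e).\tag{7}$$
The same bound holds for $g^0$. Since $\varphi\le1$ and Step 2(c) only decreases $h$, (6) follows. Taking $e=e_S$ in (6) shows that $h_S>0$ implies $m_S>0$.

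Before the update, every $S\in I$ has $m_S<h_S/q^2$. As $j\le q^3$, (6) gives $\sigma_I(e)\le q\,c(e)$. For any inner cut $S$, apply this to $e=e_S$. Using (1) for the current call and for the call in Step 1, we get
$$d_S\le\tfrac12c'(e_S)+\tfrac12m_S\le(q+1)m_S.$$
Together with the lower bound above, this gives $|d_S|\le2q\,m_S$.

Finally, each inner cut is crossed by exactly one of the edges $(a_i,b_i)$ with $a_i\ne b_i$. These edges have total length at most $W$, by the triangle inequality. By (1) and Lemma 2.3,
$$\sum_{S\text{ inner}}y_S\le W+2m(I)\le3W.$$
In the same way, $\sum_Sg_S^0\le\frac12W$. Since $g^0\ge0$,
$$\sum_S|d_S|\le\tfrac32W+\tfrac12W+\tfrac32m(\mathcal A)\le\tfrac72W.\qquad∎$$

The next proof follows the pattern of regret bounds for online gradient methods [20]. There may be exponentially many cuts, but only the initial segments of $P$ contribute positively to the potential.

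**Lemma 4.5.** *In some iteration of Step 2, $\langle d,z-\theta\rangle\le\varepsilon W$.*

**Proof.** Cuts with $m_S=0$ always have $h_S=d_S=0$, and we omit them. Define
$$\Psi(h)=\sum_S\int_0^{h_S}\big(z_S-f(\xi/m_S)\big)\,d\xi .$$
Initially $\Psi=0$. A term with $z_S\le-1$ is nonpositive, and a term with $z_S=1$ is at most $\frac32q^2m_S$. The cuts with $z_S=1$ form a chain, so Lemma 2.3 gives $\Psi\le\frac32q^2W$ at all times.

Suppose that Step 2(c) subtracts $\beta$ from $h_S$ and $h_{S'}$. Since $f\ge0$, the change in $\Psi$ is at least $-\beta(z_S+z_{S'})$. This is nonnegative by Property 2.2.

Now consider Step 2(b). The function $f$ has slope at most $1/q^2$, so
$$|f(\xi/m_S)-\theta_S|\le\frac1q+\frac{|\xi-h_S|}{q^2m_S}.$$
Integrating from $h_S$ to $h_S+d_S$ and using Lemma 4.4, we find
$$\begin{aligned}\Psi(h+d)-\Psi(h)&\ge\langle d,z-\theta\rangle-\sum_S\Big(\frac{|d_S|}q+\frac{d_S^2}{2q^2m_S}\Big)\\ &\ge\langle d,z-\theta\rangle-\frac2q\sum_S|d_S|\ \ge\ \langle d,z-\theta\rangle-\frac{7W}q .\end{aligned}$$
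The average of $\langle d,z-\theta\rangle$ over the $q^3$ iterations is therefore at most $(\frac32+7)W/q\le\varepsilon W$. ∎

These lemmata combine to give the main theorem.

**Theorem 4.6.** *For $\varepsilon\in(0,1]$ and $\varphi\in[0,1]$, the iterated heuristic runs in $O(n^3/\varepsilon^3)$ time and returns a feasible solution $H$ with*
$$\mathrm{cost}(H)\le\mathrm{OPT}+\tfrac12\mathrm{IN}-\frac{\varphi(\mathrm{IN}-W)-\frac18\varphi^2W-\varepsilon W}{1+\varphi}.\tag{8}$$
*In particular, for $\varphi=0$,*
$$\mathrm{cost}(H)\le\mathrm{OPT}+\tfrac12\mathrm{IN}+\varepsilon W\le(\tfrac32+\varepsilon)\,\mathrm{OPT}.$$

**Proof.** Take the iteration given by Lemma 4.5, and add $\varphi$ times (4) to (3). Since $c(H)$ is at most both $c(H_\theta)$ and $c(H_0)$,
$$(1+\varphi)c(H)\le(1+\varphi)Z-\varphi(\mathrm{IN}-W)+\varepsilon W+\varphi\langle g^0,\theta\rangle-\tfrac12\langle\lambda,\theta\rangle.$$

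The vector $g^0$ is nonnegative and satisfies (7). By Lemma 4.2,
$$\langle g^0,\theta\rangle\le\tfrac12\sum_eu_ec(e)=\tfrac12\lambda(\mathcal A).$$
For active $S$ we have $\theta_S=u(\delta(S))\ge u_{e_S}$. Hence
$$\varphi\langle g^0,\theta\rangle-\tfrac12\langle\lambda,\theta\rangle\le\tfrac12\sum_{S\in\mathcal A}m_S\,u_{e_S}(\varphi-u_{e_S})\le\tfrac18\varphi^2m(\mathcal A)\le\tfrac18\varphi^2W.$$
It follows that $c(H)-(K+1)M$ is at most the right-hand side of (8).

That right-hand side is at most $3\,\mathrm{OPT}\le3(n+1)\Delta<2M$. Now $c(H)$ equals $\mathrm{cost}(H)$ plus $M$ times the total number of crossings of boundary cuts by $H$. Each of the $K+1$ boundary cuts is crossed an odd number of times, so each must be crossed exactly once. Thus $H$ is feasible and $\mathrm{cost}(H)=c(H)-(K+1)M$. ∎

**Corollary 4.7.** *Let $0<\gamma\le\frac14$ and suppose that $W\le(1-\gamma)\mathrm{OPT}$. With $\varphi=4\gamma$, the heuristic gives $\mathrm{cost}(H)\le(\frac32-\gamma^2+\varepsilon)\mathrm{OPT}$.*

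**Proof.** The coefficient of IN in (8) is nonnegative, so we may replace IN by OPT. We obtain
$$\mathrm{cost}(H)\le\Big(\frac32-\frac{\varphi\gamma-\varphi^2/8}{1+\varphi}+\varepsilon\Big)\mathrm{OPT}.$$
The subtracted fraction equals $2\gamma^2/(1+4\gamma)$, which is at least $\gamma^2$. ∎

**Remark 1.** For closed tours without a depot, [2] obtains the ratio $\frac53$ in $O(n^4)$ time. We can obtain $\frac32+\varepsilon$ in $O(n^3/\varepsilon^4)$ time. Choose a maximal set $X\subseteq C_1$ with pairwise distances greater than $\varepsilon W$. There is a tour through $X$ of length at most $2W$, so $|X|\le2/\varepsilon$. Try a depot at each point of $X$, and skip the depot in the resulting tour. Some point of $X$ is within $\varepsilon W$ of the first node of $C_1$ on an optimal tour. The best result therefore has length at most $(\frac32+\varepsilon)(1+2\varepsilon)\mathrm{OPT}$, and it remains to rescale $\varepsilon$.

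**Remark 2.** If the cluster order is free and $K$ and $\varepsilon$ are fixed, trying all orders gives the ratio $\frac32+\varepsilon$ in $O(n^3)$ time.

## 5. Bounds without ε

At the price of a larger running time, the error term can be removed.

**Theorem 5.1.** *A feasible solution of length at most $\mathrm{OPT}+\frac12\mathrm{IN}\le\frac32\mathrm{OPT}$ can be found in $O(n^9)$ time.*

**Proof.** If $W=0$, apply Theorem 4.6 with $\varphi=0$ and $\varepsilon=1$. Otherwise $n\ge2$. Let $\Lambda\ge W/n$ be the length of a longest edge in the minimum spanning trees of the clusters, and let $C_i$ be its cluster.

For $\tau\ge0$, let $G_\tau$ be the graph on $C_i$ formed by the edges of length at most $\tau$. It is disconnected for $\tau<\Lambda$. The components that occur for $\Lambda/2\le\tau<\Lambda$ form a laminar family, so there are fewer than $2n$ of them.

For each such component $U$, split $C_i$ into two consecutive clusters $U$ and $C_i\setminus U$, and run the heuristic with $\varphi=0$ and $\varepsilon=1/(8n)$. Also run it on the original instance with $\varphi=2/n$ and $\varepsilon=1/(2n^2)$. All the resulting paths are feasible for the original instance, and we return the shortest. The total time is $O(n^9)$.

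Let $a$ be the first node of $C_i$ on $P$.

*Case 1: For some $\tau\in[\Lambda/2,\Lambda)$, the component $U$ of $G_\tau$ containing $a$ is visited consecutively by $P$.* Then $P$ is feasible, and hence optimal, for the instance split at $U$. The edge on which $P$ leaves $U$ is longer than $\Lambda/2$ and no longer lies inside a cluster. The spanning trees of the new clusters have total length at most $\mathrm{IN}\le2W\le2n\Lambda$, by Property 2.1. Theorem 4.6 bounds the length for this run by
$$\mathrm{OPT}+\tfrac12\big(\mathrm{IN}-\tfrac12\Lambda\big)+\frac{2n\Lambda}{8n}=\mathrm{OPT}+\tfrac12\mathrm{IN}.$$

*Case 2: There is no such $\tau$.* Let $\kappa(\tau)$ be the number of components of $G_\tau$. The minimum spanning tree of $C_i$ has exactly $\kappa(\tau)-1$ edges longer than $\tau$. The part of $P$ in $C_i$ always has at least this many. For $\tau\in[\Lambda/2,\Lambda)$ it has at least $\kappa(\tau)$, since it returns to the component of $a$. Integration over $\tau$ gives $\mathrm{IN}-W\ge\Lambda/2\ge W/(2n)$. For the run on the original instance, the numerator in (8) is then at least
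$$\frac W{n^2}-\frac W{2n^2}-\frac W{2n^2}=0.\qquad∎$$

One round of dynamic programming in the manner of [17,18] now replaces IN by $W$.

**Theorem 5.2.** *A feasible solution of length at most $\mathrm{OPT}+\frac12W$ can be found in polynomial time.*

**Proof.** Call PATH($0$). Let $\mathcal C$ be the chain consisting of $\mathcal B$ and the support of $g^0$.

Consider each pair $S\subset S'$ in $\mathcal C$ with $S'\setminus S$ inside one cluster, and each choice of endpoints in $S'\setminus S$. Compute a Hamiltonian path of $S'\setminus S$ with these endpoints whose length is within a factor $\frac32$ of the shortest. This is trivial for at most two nodes. Otherwise it is the case of Theorem 5.1 in which the endpoints are $s$ and $t$ and the remaining nodes form one cluster. There are $O(n^4)$ such subproblems.

Let $H'$ be the shortest feasible solution obtained by concatenating such paths along a subchain of $\mathcal C$ that contains $\mathcal B$. It is found by a shortest path computation whose states consist of a cut of $\mathcal C$ and the last node visited. Return whichever of $H_0$ and $H'$ has the smaller value of $c$.

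Let $O$ be the set of inner cuts of $\mathcal C$ with $z_S=1$, and put $\ell=m(O)$. Since $0\le g^0_S\le\frac12m_S$, (4) gives
$$c(H_0)\le Z-(\mathrm{IN}-W)+\tfrac12\ell.$$

One candidate for $H'$ uses the subchain $O\cup\mathcal B$ and the same endpoints as $P$ in every block. The edges of $P$ inside these blocks have total length at most $\mathrm{IN}-\ell$. Hence
$$c(H')\le c(P)+\tfrac12(\mathrm{IN}-\ell)=Z-\tfrac12\ell.$$

The average of the two bounds is $\mathrm{OPT}+\frac12W+(K+1)M$. Feasibility and the bound on the length follow as in Theorem 4.6. ∎

The algorithms of [13,19] could also be used for the subproblems in this proof.

## 6. The OCTSPP

The path version requires only a suitable choice of $s$ and $t$.

If the starting point is prescribed, let $s$ be a copy of it. This does not change the optimum, because a later visit to the original point can be skipped. If the starting point is free, let $s$ be a new node whose distance to every other node is the diameter of the instance. This preserves the triangle inequality and adds the same constant to the length of every solution. Treat the ending point in the same way.

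Theorems 4.6, 5.1 and 5.2 bound $\mathrm{cost}(H)-\mathrm{OPT}$ in terms of IN and $W$ only. The added constant cancels in this difference, and IN is at most the optimal length of the original path problem. The three theorems and Corollary 4.7 therefore hold for the OCTSPP, with the same running times.

For $K=1$ we obtain deterministic algorithms for the metric TSPP with both endpoints prescribed. One has ratio $\frac32+\varepsilon$ and takes $O(n^3/\varepsilon^3)$ time, which for fixed $\varepsilon$ is the order of running time of the $\frac53$-approximation algorithm in [10]. The other runs in polynomial time and exceeds the optimum by at most half the length of a minimum spanning tree.
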